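# Sharp Boundary Error Rates for Robust Tensor Completion via Convolution Nuclear Norm Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convolution nuclear norm minimization restores a tensor from incomplete and grossly corrupted entries by penalizing the matrix of its sliding windows. Windows that leave the tensor are filled by a padding rule. Reflective padding has been observed to outperform circular padding, but existing guarantees do not compare the two. We determine the error rate for general linear padding rules. Consider a nondegenerate smooth or textured tensor of side $m$, any fixed sampling rate, any positive corruption rate below one half, and a sufficiently large fixed kernel. A rule of reproduction order $q$ then has mean absolute error of exact order $m^{-2(q+1)^2/(2q+3)}$, and no choice of the regularization parameter does better. On smooth data this gives $m^{-2/3}$ for circular padding and $m^{-8/5}$ for reflection. On oblique textures reflection loses its advantage. For smooth data and $q\ge1$, the rescaled error converges to a boundary profile that depends on the rule only through $q$. Finally, omitting the padded windows achieves error $O(m^{-s})$ for any prescribed $s$, once the kernel is large enough.

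**Keywords:** tensor completion; convolutional low-rankness; boundary condition; nuclear norm minimization; boundary layer

## 1. Introduction

Robust tensor completion asks for an array $\mathcal L_0$ given a subset $\Omega$ of the entries of $\mathcal M=\mathcal L_0+\mathcal S_0$, where $\mathcal S_0$ consists of gross errors. For images and similar data, small windows tend to lie near a low-dimensional subspace. Writing the windows as the rows of a matrix $\mathscr A(\mathcal L)$, and adding the $\ell_1$ term of robust principal component analysis [1], gives

$$
\min_{\mathcal L}\ \|\mathscr A(\mathcal L)\|_*+\lambda\|\mathscr P_\Omega(\mathcal M-\mathcal L)\|_1. \tag{1}
$$

The lifting $\mathscr A$ must specify what happens when a window leaves the tensor. Convolution nuclear norm minimization (CNNM) [2] continues the tensor periodically, while Hankel methods [3] omit such windows. Zhou, Zhang, Qin and Huang [4] recently proposed reflection, and (1) is then their RCNNM model with the sparse variable eliminated. On randomly sampled color images they report an average gain over circular padding of 3.26 dB near the boundary and 0.49 dB overall. This leaves open how large the gain is in principle, which data benefit, and whether another rule would be better.

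Existing exact recovery guarantees start from a lifted matrix that is already of low rank, so they assume that the data fit the boundary rule. They also require the kernel size $K$ to grow with the number $N$ of entries. For lifted rank $r$, the deterministic results of [2,5] allow a missing fraction of order $K/(rN)$. The robust theorem of [3] needs at least of order $(rN/K)^2\log^3N$ samples. The patch model of [6] covers several boundary rules but takes $K$ proportional to $N$. The theorem of [4] requires $r=O(K/\log^2N)$. Recent Hankel results with nearly optimal dependence on $r$ [7] concern Gaussian measurements of exactly low-rank signals. To our knowledge, no matching upper and lower bounds on the error caused by padding are known for (1).

Boundary effects are better understood for linear methods. Reflective and antireflective conditions improve deblurring [8,9], and Rice and Rosenblatt showed that boundary bias can determine the convergence rate of smoothing splines [10]. Problem (1) has a different mechanism. Heuristically, suppose that padding creates a jump of size $m^{-q}$ in the $q$th difference of a tensor of side $m$. Spreading the jump over $w$ pixels leaves a nuclear norm cost of order $\sqrt N\,m^{-q}(mw)^{-1/2}$. Rejecting outliers forces $\lambda=O(N^{-1/2})$, so the data term charges only $\sqrt N(w/m)^{q+1}$ for this change. The costs balance at $w=m^{1/(2q+3)}$, which is far wider than the kernel. We prove that this balance determines the error. For smooth data the outcome is as follows.

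| Padding rule | Order $q$ | Scale $w$ | Mean absolute error |
|---|---|---|---|
| Circular, zero | 0 | $m^{1/3}$ | $\asymp m^{-2/3}$ |
| Reflective, replicate | 1 | $m^{1/5}$ | $\asymp m^{-8/5}$ |
| Antireflective | 2 | $m^{1/7}$ | $\asymp m^{-18/7}$ |
| None | – | – | $O(m^{-s})$ for any prescribed $s$ |

Our contributions are these.

- We prove matching upper and lower bounds for linear padding rules, on smooth and textured tensors of any order. The lower bound holds for every mask and every $\lambda$.
- For smooth data and $q\ge1$, we identify the limiting shape of the error and its leading constant. Both kinds of reflection and replicate padding have the same limit.
- We show that the unpadded lifting removes this limitation, with a fixed kernel and any corruption rate below one half.

Several tools are borrowed. Absorbing impulsive noise by an interpolation inequality follows Hohage and Werner [11]. We combine this with a Calderón–Zygmund stopping argument, because some windows of fixed size contain no clean sample. The profile is obtained by the method of $\Gamma$-convergence [12]. Its limit functional is related to the half-line problem of Berkovitz and Pollard [13], which balances an $L^1$ norm against the $L^2$ norm of a second derivative.

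Section 2 fixes notation, Section 3 defines the model, Section 4 states the results, and Section 5 concludes. The proofs are in Appendices A–D.

## 2. Notation and Preliminaries

### 2.1. Notation

We use calligraphic letters for tensors, bold capitals for matrices and script letters for operators. Put

$$
\mathbb I=\{1,\dots,m\}^d,\qquad \mathbb I^+=\{1,\dots,m+k-1\}^d,\qquad \mathbb K=\{0,\dots,k-1\}^d,
$$

with $N=m^d$ and $K=k^d$. A *line* in mode $a$ is obtained by fixing all other indices. The strip $\mathbb B_b\subset\mathbb I$ consists of the indices with some coordinate at most $b$ or greater than $m-b$.

The norms $\|\cdot\|_1$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are entrywise, $\|\cdot\|_*$ is the nuclear norm, and $\mathscr P_\Omega$ is a coordinate projection. All asymptotic notation refers to $m\to\infty$, and $m$ is always assumed large. Unless stated otherwise, the positive constants $c,C$ may depend on all fixed parameters, including $k$ and the padding rule.

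### 2.2. Preliminaries

We use three standard matrix facts [14]. If $(\mathbf\Pi_j)$ and $(\mathbf\Pi'_j)$ are two families of mutually orthogonal projections, then

$$
\|\mathbf X\|_*\ge\sum_j\|\mathbf\Pi_j\mathbf X\mathbf\Pi_j'\|_*. \tag{2}
$$

For positive definite $\mathbf Q$,

$$
\|\mathbf X\|_*\le\tfrac12\operatorname{Tr}(\mathbf X\mathbf Q^{-1}\mathbf X^{\mathsf T})+\tfrac12\operatorname{Tr}\mathbf Q. \tag{3}
$$

Finally, the square root is monotone and concave on positive semidefinite matrices.

## 3. Padded Convolution Nuclear Norm Minimization

### 3.1. Padding Rules and Lifting

For a tensor $\mathcal X$ on a box, define the window matrix by

$$
[\mathscr W(\mathcal X)]_{n,t}=\mathcal X_{n+t},\qquad t\in\mathbb K,
$$

with one row for every window $n+\mathbb K$ contained in the box.

A *padding rule* $\mathscr E$ extends $v\in\mathbb R^m$ by the entries

$$
(\mathscr Ev)_{m+t}=\sum_{j=0}^{b_0-1}\big(c_{tj}v_{m-j}+c'_{tj}v_{1+j}\big),\qquad 1\le t<k,
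$$

where $b_0$ and the real coefficients do not depend on $m$. The rule is *local* if all $c'_{tj}$ vanish. The usual rules are the following.

| Rule | $(\mathscr Ev)_{m+t}$ |
|---|---|
| Circular | $v_t$ |
| Zero | $0$ |
| Reflective, as in [4] | $v_{m-t}$ |
| Reflective with repeated endpoint | $v_{m+1-t}$ |
| Replicate | $v_m$ |
| Antireflective | $2v_m-v_{m-t}$ |

Applying the rule in every mode extends a tensor from $\mathbb I$ to $\mathbb I^+$. The *padded lifting* is $\mathscr A=\mathscr W\mathscr E$. This includes both liftings compared in [4]. The *unpadded lifting* is $\mathscr A=\mathscr W$.

### 3.2. Signal and Observation Model

Fix a nonempty finite set $\Theta=-\Theta\subset(\mathbb R/2\pi\mathbb Z)^d$ and smooth functions $f_\omega:\mathbb R^d\to\mathbb C$ with $f_{-\omega}=\overline{f_\omega}$. The clean tensor is

$$
(\mathcal L_0)_n=\sum_{\omega\in\Theta}f_\omega(n/m)\,e^{\mathrm i\omega\cdot n},\qquad n\in\mathbb I. \tag{4}
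$$

The same formula defines its true continuation $\mathcal L_0^+$ on $\mathbb I^+$. We call the tensor *smooth* if $\Theta=\{0\}$, and then write $f=f_0$. Other frequencies describe textures with slowly varying amplitude and phase.

As in [4], each entry is observed independently with probability $p$, and each observed entry is corrupted independently with probability $\gamma$. Let $\Gamma$ be the corrupted set and $\Lambda=\Omega\setminus\Gamma$. The tensor $\mathcal S_0$ is supported on $\Gamma$.

For a minimizer $\widehat{\mathcal L}$ of (1), put $\widehat{\mathcal H}=\widehat{\mathcal L}-\mathcal L_0$ and

$$
\mathrm{MAE}=\frac{\|\widehat{\mathcal H}\|_1}{N},\qquad
\mathrm{MAE}_b=\frac{\|\mathscr P_{\mathbb B_b}\widehat{\mathcal H}\|_1}{|\mathbb B_b|},\qquad
\mathrm{RMSE}=\frac{\|\widehat{\mathcal H}\|_F}{\sqrt N}.
$$

## 4. Recovery Guarantees

### 4.1. Order and Nondegeneracy Conditions

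Let $\theta_1,\dots,\theta_\nu$ be the distinct coordinates of the frequencies in $\Theta$. With $\mathscr T$ the forward shift, define the real filter

$$
\nabla=\prod_{j=1}^\nu(\mathscr T-e^{\mathrm i\theta_j}).
$$

We write $\nabla_a$ for its action in mode $a$, evaluated only where its stencil fits. For smooth tensors it is the forward difference.

The *order* of a local rule is the largest $q\ge0$ such that the rule continues every sequence in $\ker\nabla^q$ exactly. This kernel is spanned by the sequences $n^le^{\mathrm i\theta_jn}$ with $l<q$. Nonlocal rules are assigned order zero. Set

$$
s=q+1,\qquad w=m^{1/(2s+1)},\qquad \beta=w/m=w^{-2s},\qquad
\varepsilon=\beta^s=m^{-2(q+1)^2/(2q+3)}. \tag{5}
$$

We use two conditions on the signal.

**(C1)** For each $\omega\in\Theta$, the functions $\partial^\alpha f_\omega$ with $|\alpha|\le q$ are linearly independent on $[0,1]^d$.

**(C2)** The padding defect satisfies $\|\mathscr E\mathcal L_0-\mathcal L_0^+\|_1\ge cNm^{-s}$ for large $m$.

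Condition (C2) excludes data that happen to fit the rule. For a smooth tensor and a local rule, the defect at depth $t$ behind the face $y_a=1$ is $c_tm^{-q}\partial_a^qf+O(m^{-s})$, with some $c_t\neq0$. Thus (C2) holds if $\partial_a^qf$ is not identically zero on that face for some $a$. For circular padding it holds if $f$ differs on some pair of opposite faces.

As a textured example, take $d\ge2$ and

$$
(\mathcal L_0)_n=f(n/m)\cos(\omega\cdot n),\qquad f>0,\quad \omega_a\notin\pi\mathbb Z\ \text{ for all }a. \tag{6}
$$

A given local rule reproduces $e^{\mathrm i\omega_1n}$ for only finitely many $\omega_1$, and the reflection of [4] does so only for $\omega_1\in\pi\mathbb Z$. Otherwise $q=0$, and at some depth behind the first face the defect is $f\operatorname{Re}(ze^{\mathrm i\omega\cdot n})+O(1/m)$ with fixed $z\ne0$. Averaging over $n_2$ gives (C2).

### 4.2. Error Rates

**Theorem 4.1 (Upper bounds).** *Fix a signal (4), $p\in(0,1]$, $\gamma\in[0,1/2)$ and an integer $s\ge1$. For every sufficiently large $\tau$ there is $k_0$ with the following property. Fix $k\ge k_0$ and a strip width $b$, and set $\lambda=\tau\sqrt{K/N}$. With probability tending to one, the following hold for all $\mathcal S_0$ supported on $\Gamma$ and all minimizers of (1).*

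*(a) For a padding rule of order $q=s-1$, under (C1),*

$$
\mathrm{MAE}\le C\varepsilon,\qquad \mathrm{MAE}_b\le C\beta^q.
$$

*(b) For the unpadded lifting,*

$$
\mathrm{MAE}\le Cm^{-s},\qquad \mathrm{MAE}_b\le Cm^{1-s}.
$$

*If every $f_\omega$ is a polynomial of degree less than $s$, unpadded recovery is exact.*

The proof is in Appendix B. The corrupted values may be chosen adversarially after the masks are drawn.

**Theorem 4.2 (Lower bounds).** *Fix a padding rule of order $q$ with $k>s\nu$, and assume (C1) and (C2). Suppose that at least $\sigma N$ observed entries of $\mathcal S_0$ have magnitude at least $\sigma$, for a fixed $\sigma>0$. For all large $m$, every mask, every $\lambda>0$ and every minimizer,*

$$
\mathrm{MAE}\ge c\,\varepsilon,\qquad \mathrm{RMSE}\ge c\,m^{-q-1/2}.
$$

*If moreover $\mathrm{MAE}=O(\varepsilon)$, then $\mathrm{RMSE}\ge c\beta^{q+1/2}$, and $\mathrm{MAE}_b\ge cm^{-q}$ for some fixed $b$.*

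The proof is in Appendix C. In the setting of Theorem 4.1, the boundary error on smooth data therefore stays of constant size under circular padding. Under reflection it is $O(m^{-4/5})$.

**Corollary 4.3 (Comparison of rules).** *Let $0<\gamma<1/2$, and let the magnitudes of the corruptions be bounded away from zero. Fix a sufficiently large $k$, and let $\mathrm{MAE}^*$ be the infimum of $\mathrm{MAE}$ over all $\lambda$ and all minimizers. The following hold with probability tending to one.*

*(a) Under (C1) and (C2),*

$$
\mathrm{MAE}^*\asymp m^{-2(q+1)^2/(2q+3)}.
$$

*(b) Let $d=2$, and let a smooth tensor satisfy (C1) and (C2) for both circular and reflective padding. With $\lambda$ as in Theorem 4.1, reflection has $\mathrm{RMSE}\le Cm^{-14/15}$. Circular padding has $\mathrm{RMSE}\ge cm^{-1/3}$ for this $\lambda$, and $\mathrm{RMSE}\ge cm^{-1/2}$ for every $\lambda$.*

*(c) For the texture (6), reflection has $\mathrm{MAE}^*\asymp m^{-2/3}$, while circular padding has $\mathrm{MAE}^*=O(m^{-2/3})$.*

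At equal $\lambda$, part (b) is a PSNR gain of at least $12\log_{10}m-O(1)$ dB.

### 4.3. The Boundary Profile

Consider a smooth tensor and a local rule of order $q\ge1$. Let $\kappa$ be the root mean square distance on $\{0,\dots,k-1\}$ from $t^s/s!$ to the polynomials of degree less than $s$. For $q=1$, one has $\kappa^2=(k^2-1)(k^2-4)/720$. Define

$$
\rho(y,u)=\tau p(1-\gamma)|u|+\frac{f(y)}{\|f\|_{L^2([0,1]^d)}}\,u.
$$

Identify the face $y_a=1$ with $[0,1]^{d-1}$. Let $\rho_a$ and $g_a$ be the restrictions of $\rho$ and $(-1)^s\partial_a^qf$ to this face. On $D=[0,1]^{d-1}\times[0,\infty)$ consider

$$
J_a(u)=\kappa\|\partial_z^su\|_{L^2(D)}+\int_D\rho_a(y,u(y,z))\,dy\,dz,
\qquad \partial_z^qu(\cdot,0)=g_a. \tag{7}
$$

**Theorem 4.4 (Limiting profile).** *Assume (C1), and fix $p$ and $\gamma$ as in Theorem 4.1. Suppose that, conditionally on the masks, the corruptions have independent symmetric signs, and that their magnitudes are bounded away from zero. Fix $\tau$ sufficiently large, then fix $k$ sufficiently large, and set $\lambda=\tau\sqrt{K/N}$.*

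*Then (7) has a unique minimizer $u_a$. Write $y^{(a)}$ for $y$ with its $a$th coordinate omitted. In probability,*

$$
\frac1\varepsilon\int_{[0,1]^d}\Big|\widehat{\mathcal H}_{\lceil my\rceil}-\beta^q\sum_{a=1}^du_a\Big(y^{(a)},\frac{1-y_a}{\beta}\Big)\Big|\,dy\to0,
\qquad
\frac{\mathrm{MAE}}{\varepsilon}\to\sum_{a=1}^d\|u_a\|_{L^1(D)}.
$$

The proof is in Appendix D. The coefficients of the rule do not appear in (7). In particular, repeating the endpoint in a reflection has no effect at leading order, and replicate padding gives the same error.

## 5. Conclusion

The error caused by padding in (1) is determined by the reproduction order of the rule. Reflection gains a power of the resolution on smooth data and gains nothing in rate on oblique textures. Omitting the padded windows removes the limitation in both cases. Since $\mathscr W^*\mathscr W$ is diagonal, the entrywise ADMM update of [4] remains available without padding.

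These results are asymptotic, and we have not optimized $k_0$. The rates are sharp in mean absolute error, whereas our RMSE bounds separate the rules but do not match each other. Interior edges and dense noise are not covered.

## Appendix A. Deterministic Estimates

Assume throughout that $k>s\nu$. Let $\mathbb V_j\subset\mathbb R^{\mathbb K}$ consist of the real vectors in the span of

$$
t^\alpha e^{\mathrm i\omega\cdot t},\qquad \omega\in\Theta,\quad|\alpha|<j.
$$

Let $\mathbf P_j$ be the orthogonal projection onto $\mathbb V_j$, so that $\mathbf P_0=0$. Define the residual

$$
R_j(\mathcal X)=\|\mathscr W(\mathcal X)\mathbf P_j^\perp\|_*.
$$

### A.1. Interpolation Inequalities

**Lemma A.1 (Norm equivalence).** *Let $\omega$ run over finitely many distinct frequencies, and let each $F_\omega$ lie in a fixed finite-dimensional subspace of $C^1([0,1]^d)$. Put $\mathcal G_n=\sum_\omega F_\omega(n/m)e^{\mathrm i\omega\cdot n}$ on $\mathbb I$. For large $m$,*

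$$
\max_\omega\|F_\omega\|_{C^1}\asymp\|\mathcal G\|_\infty\asymp N^{-1/2}\|\mathcal G\|_F\asymp N^{-1}\|\mathcal G\|_1.
$$

*The constants depend only on the frequencies and the subspaces.*

*Proof.* Normalize the first quantity to one and expand $N^{-1}\|\mathcal G\|_F^2$. The diagonal terms are Riemann sums. Each cross term is $O(1/m)$, by summation by parts in a mode where the two frequencies differ. Hence

$$
N^{-1}\|\mathcal G\|_F^2=\sum_\omega\|F_\omega\|_{L^2}^2+O(1/m)\asymp1.
$$

The other comparisons follow from $\|\mathcal G\|_\infty\le C$ and $\|\mathcal G\|_F^2\le\|\mathcal G\|_1\|\mathcal G\|_\infty$. ∎

**Lemma A.2 (Interpolation).** *For $0\le j<s$ and $v\in\mathbb R^\ell$,*

$$
\|\nabla^jv\|_\infty\le C\big(\ell^{-j-1}\|v\|_1+\ell^{s-1-j}\|\nabla^sv\|_1\big), \tag{A.1}
$$

*where $C$ depends only on $s$ and $\Theta$.*

*Proof.* Bounded $\ell$ is trivial. Otherwise write $v=\pi+e$, where $\pi\in\ker\nabla^s$ agrees with $v$ on the first $s\nu$ entries.

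The characteristic roots of $\nabla$ are simple and unimodular, so its fundamental solution is bounded. Thus $\|x\|_\infty\le C\|\nabla x\|_1$ whenever the first $\nu$ entries of $x$ vanish. Iterating gives

$$
\|\nabla^je\|_\infty\le C\ell^{s-1-j}\|\nabla^sv\|_1.
$$

Next write $\pi_n=\sum_lP_l(n/\ell)e^{\mathrm i\theta_ln}$ with $\deg P_l<s$. By Lemma A.1, the coefficients of the $P_l$ are at most $C\|\pi\|_1/\ell$. The factor $\mathscr T-e^{\mathrm i\theta_l}$ takes a difference of the amplitude $P_l(n/\ell)$, so

$$
\|\nabla^j\pi\|_\infty\le C\ell^{-j-1}\|\pi\|_1.
$$

Finally, $\|\pi\|_1\le\|v\|_1+C\ell^s\|\nabla^sv\|_1$. ∎

**Lemma A.3 (Residual bounds).** *For a tensor on a box with sides at least $k$,*

$$
\|\nabla_a^s\mathcal X\|_F\le2^{s\nu}R_s(\mathcal X). \tag{A.2}
$$

*For fixed $b$ and every tensor $\mathcal H$ on $\mathbb I$,*

$$
\|\mathscr P_{\mathbb B_b}\mathcal H\|_1\le Cw^{-1}\big(\|\mathcal H\|_1+\sqrt N\,R_s(\mathcal H)\big). \tag{A.3}
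$$

*Proof.* On one window, $\nabla_a^s$ annihilates $\mathbb V_s$ and has operator norm at most $2^{s\nu}$. Every stencil lies in some window, and the Frobenius norm is at most the nuclear norm. This proves (A.2).

For (A.3), apply (A.1) with $j=0$ to the first and last $\ell=\lceil w\rceil$ entries of every line. By Cauchy–Schwarz and (A.2), the second terms sum to at most

$$
C\ell^{s-1}\sqrt{\ell N/m}\,R_s(\mathcal H)\le Cw^{-1}\sqrt N\,R_s(\mathcal H).\qquad∎
$$

### A.2. The Taylor Matrix

For the unpadded lifting, interpret $\mathscr E$ as the identity and $\mathcal L_0^+$ as $\mathcal L_0$. Define a real matrix with the same row indices as $\mathscr A(\mathcal L_0)$ by

$$
(\mathbf X_0)_{n,t}=\sum_{\omega\in\Theta}\sum_{|\alpha|<s}\frac{\partial^\alpha f_\omega(n/m)}{\alpha!}\Big(\frac tm\Big)^\alpha e^{\mathrm i\omega\cdot(n+t)}.
$$

Its rows lie in $\mathbb V_s$. Taylor's theorem gives

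$$
\|\mathscr W(\mathcal L_0^+)-\mathbf X_0\|_*\le C\sqrt N\,m^{-s},\qquad
\|\mathscr E\mathcal L_0-\mathcal L_0^+\|_1\le CNm^{-s}. \tag{A.4}
$$

For the second bound, the rule reproduces the Taylor terms of degree less than $q$. The defect is therefore $O(m^{-q})$ on each of the $O(N/m)$ padded entries.

Let $\mathbb U$ consist of the real vectors in the span of $(\partial^\alpha f_\omega(n/m)e^{\mathrm i\omega\cdot n})_n$, $|\alpha|<s$, and let $\mathbf P_U$ project onto it. It contains the columns of $\mathbf X_0$. By Lemma A.1, its unit vectors have entries at most $CN^{-1/2}$, with $C$ independent of $k$. Deleting $O(N/m)$ rows in the unpadded case changes this constant by a factor $1+o(1)$.

Each of the $K$ entries of $u^{\mathsf T}\mathscr W(\mathcal G)$ is at most $\|u\|_\infty\|\mathcal G\|_1$. Summing over an orthonormal basis of $\mathbb U$ yields

$$
\|\mathbf P_U\mathscr W(\mathcal G)\|_*\le C_0\sqrt{K/N}\,\|\mathcal G\|_1, \tag{A.5}
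$$

where $C_0$ does not depend on $k$ or on the rule.

**Lemma A.4 (Lower estimate).** *For every $\mathcal L=\mathcal L_0+\mathcal H$,*

$$
\|\mathscr A(\mathcal L)\|_*\ge\|\mathbf X_0\|_*+R_s(\mathscr E\mathcal L)-2C_0\sqrt{K/N}\,\|\mathscr E\mathcal H\|_1-C\sqrt N\,m^{-s}, \tag{A.6}
$$

$$
R_s(\mathcal H)\le R_s(\mathscr E\mathcal L)+C\sqrt N\,m^{-s}. \tag{A.7}
$$

*Proof.* Put $\mathbf Z=\mathscr A(\mathcal L)-\mathbf X_0$. By (2),

$$
\begin{aligned}
\|\mathbf X_0+\mathbf Z\|_*
&\ge\|\mathbf X_0+\mathbf P_U\mathbf Z\mathbf P_s\|_*+\|\mathbf P_U^\perp\mathbf Z\mathbf P_s^\perp\|_*\\
&\ge\|\mathbf X_0\|_*+\|\mathbf Z\mathbf P_s^\perp\|_*-2\|\mathbf P_U\mathbf Z\|_*.
\end{aligned}
$$

Here $\|\mathbf Z\mathbf P_s^\perp\|_*=R_s(\mathscr E\mathcal L)$, and (A.4)–(A.5) bound the last term. For (A.7), use (A.4) and the fact that deleting rows cannot increase the nuclear norm. ∎

### A.3. Comparison Tensors

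Consider a padded lifting and assume (C1). Lemma A.1 gives, for $v\in\mathbb R^{\mathbb K}$,

$$
\|\mathbf X_0v\|_2^2\ge cN\sum_{\omega}\sum_{|\alpha|\le q}m^{-2|\alpha|}\Big|\sum_tt^\alpha e^{\mathrm i\omega\cdot t}v_t\Big|^2
\ge c'N\sum_{j=0}^qm^{-2j}\|(\mathbf P_{j+1}-\mathbf P_j)v\|_2^2.
$$

Hence $\mathbf Q=(\mathbf X_0^{\mathsf T}\mathbf X_0)^{1/2}$ is invertible on $\mathbb V_s$. Extend its inverse by zero. Monotonicity of the square root gives

$$
\mathbf Q^{-1}\preceq CN^{-1/2}\sum_{j=0}^qm^j(\mathbf P_{j+1}-\mathbf P_j). \tag{A.8}
$$

Let $\mathbf Y_0=\mathbf X_0\mathbf Q^{-1}$ be the polar factor. It has spectral norm one, and its columns lie in $\mathbb U$.

**Lemma A.5 (Upper estimate).** *Let $G_\omega=\overline{G_{-\omega}}$ be smooth functions, depending on $m$, such that*

1. *$G_\omega$ vanishes at the points of $[0,1]^d$ farther than $C\beta$ from the boundary;*
2. *$|\partial^\alpha G_\omega|\le C\beta^{q-|\alpha|}$ on $[0,2]^d$ for $|\alpha|\le s$;*
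3. *$\partial_a^q(f_\omega+G_\omega)=O(1/w)$ on each face $y_a=1$, and also on $y_a=0$ if the rule is nonlocal.*

*Put $\mathcal G_n=\sum_\omega G_\omega(n/m)e^{\mathrm i\omega\cdot n}$ on $\mathbb I^+$ and $\mathcal L^\sharp=\mathcal L_0+\mathcal G|_{\mathbb I}$. Then $\|\mathcal G\|_1\le CN\varepsilon$, $R_s(\mathcal G)\le C\sqrt N\varepsilon$, and*

$$
\|\mathscr A(\mathcal L^\sharp)\|_*\le\|\mathbf X_0\|_*+\langle\mathbf Y_0,\mathscr W(\mathcal G)\rangle+R_s(\mathcal G)+C\sqrt N\varepsilon\,(w^{-q}+w^{-1/2}). \tag{A.9}
$$

*Proof.* The $\ell_1$ bound follows from conditions 1 and 2. The matrix $\mathbf Z=\mathscr W(\mathcal G)$ has $O(N\beta)$ nonzero rows. By Taylor's theorem, each is within $C\beta^qw^{-j}$ of $\mathbb V_j$, so

$$
\|\mathbf Z\mathbf P_j^\perp\|_F^2\le CN\beta^{2q+1}w^{-2j},\qquad 0\le j\le s.
$$

Taking $j=s$ bounds $R_s(\mathcal G)$. Applying (3) on $\mathbb V_s$ to $\mathbf X_0+\mathbf Z\mathbf P_s$ gives

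$$
\|\mathbf X_0+\mathbf Z\|_*\le\|\mathbf X_0\|_*+\langle\mathbf Y_0,\mathbf Z\rangle+\tfrac12\operatorname{Tr}(\mathbf Z\mathbf Q^{-1}\mathbf Z^{\mathsf T})+R_s(\mathcal G).
$$

By (A.8) and $\beta\le1/w$, the trace is at most

$$
C\sqrt N\sum_{j=0}^qm^j\beta^{2q+1}w^{-2j}
=C\sqrt N\varepsilon\sum_{j=0}^q\beta^{q-j}w^{-j}\le C\sqrt N\varepsilon w^{-q}.
$$

It remains to bound the defect $\mathscr E\mathcal L^\sharp-\mathcal L_0^+-\mathcal G$. We show that it is $O(m^{-q}/w)$ at every padded index $n$.

For a local rule, expand each $f_\omega+G_\omega$ to degree $q$ at the point of the unit cube nearest to $n/m$. The remainder is $O(m^{-s}/\beta)=O(m^{-q}/w)$. Every Taylor term is reproduced except possibly the pure terms of degree $q$ in a mode with $n_a>m$. Condition 3 bounds those terms. For a nonlocal rule, $q=0$, and all entries involved are $O(1/w)$ by conditions 2 and 3.

The defect affects $O(N/m)$ rows, so its window matrix has nuclear norm at most

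$$
C\sqrt{N/m}\;m^{-q}/w=C\sqrt N\varepsilon w^{-1/2}.
$$

Together with (A.4) and $m^{-s}=\varepsilon w^{-s}$, this proves (A.9). ∎

Such functions exist. Choose $\chi\in C_c^\infty(\mathbb R)$ with $\chi^{(q)}(0)=1$, and put

$$
T_aF(y)=\sum_{e\in\{0,1\}}\beta^q\chi\Big(\frac{y_a-e}{\beta}\Big)\,(\partial_a^qF)|_{y_a=e}.
$$

These operators commute, and $\partial_a^q(I-T_a)F$ vanishes on both faces of mode $a$. Thus $G_\omega=\prod_a(I-T_a)f_\omega-f_\omega$ satisfies all three conditions. By (A.5) and (A.9),

$$
\|\mathscr A(\mathcal L^\sharp)\|_*\le\|\mathbf X_0\|_*+C\sqrt N\varepsilon,\qquad
\|\mathcal L^\sharp-\mathcal L_0\|_1\le CN\varepsilon. \tag{A.10}
$$

## Appendix B. Proof of the Upper Bounds

### B.1. A Sampling Inequality for a Fixed Kernel

Put $\mu=p(1-2\gamma)>0$.

**Lemma B.1.** *For $s\ge1$ and $\delta>0$ there is $k_0$ such that, for each fixed $k\ge k_0$, with probability tending to one every tensor $\mathcal H$ satisfies*

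$$
\|\mathscr P_\Lambda\mathcal H\|_1-\|\mathscr P_\Gamma\mathcal H\|_1\ge(\mu-\delta)\|\mathcal H\|_1-\delta\sqrt{N/K}\,R_s(\mathcal H). \tag{B.1}
$$

*Proof.* Fix $\eta\in(0,1)$. In this proof, $C$ does not depend on $k$ or $\eta$. The variables

$$
\xi_n=\mu-\mathbf 1_{\{n\in\Lambda\}}+\mathbf 1_{\{n\in\Gamma\}}
$$

are independent and centered. Each ranges over an interval of length two, so $|\xi_n|\le2$. It suffices to prove

$$
\sum_n\xi_n|\mathcal H_n|\le C\eta\,\Xi,\qquad \Xi=\|\mathcal H\|_1+\sqrt{N/K}\,R_s(\mathcal H).
$$

*Step 1: reduction to finitely many configurations.* Divide the windows into $K$ classes according to their positions modulo $k$. Each class consists of at most $N/K$ disjoint windows, which cover $\mathbb I\setminus\mathbb B_k$.

Let $\mathbf G_1,\dots,\mathbf G_K$ be the corresponding row submatrices of $\mathscr W(\mathcal H)\mathbf P_s^\perp$. By concavity,

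$$
\frac1K\sum_j\|\mathbf G_j\|_*\le\operatorname{Tr}\Big(\frac1K\sum_j\mathbf G_j^{\mathsf T}\mathbf G_j\Big)^{1/2}=K^{-1/2}R_s(\mathcal H).
$$

Choose a class whose matrix $\mathbf G$ has nuclear norm at most this value.

Put $r=\lceil\eta^{-2}\rceil$ and assume $K>r$. Fix in advance a finite $\eta$-net, in spectral norm, of the rank-$r$ projections on $\mathbb R^K$. The best rank-$r$ approximation of $\mathbf G$ has Frobenius error at most $r^{-1/2}\|\mathbf G\|_*$. Hence some $\mathbf\Pi$ in the net satisfies $\|\mathbf G\mathbf\Pi^\perp\|_F\le2\eta\|\mathbf G\|_*$.

Let $\mathbb S=\mathbb V_s+\operatorname{range}\mathbf\Pi$. The restrictions $h_B$ of $\mathcal H$ to the windows of the chosen class satisfy

$$
\Big(\sum_B\operatorname{dist}(h_B,\mathbb S)^2\Big)^{1/2}\le2\eta K^{-1/2}R_s(\mathcal H). \tag{B.2}
$$

The number of possible pairs of a class and a subspace does not depend on $m$. We may therefore treat one fixed pair and take a union bound.

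*Step 2: good windows.* Call $B$ good if

$$
\sum_{n\in B}\xi_n|v_n|\le\eta\sqrt K\|v\|_2\qquad\text{for all }v\in\mathbb S,
$$

and bad otherwise. The left side is $2\sqrt K$-Lipschitz in $v$. An $\eta/4$-net of the unit sphere and Hoeffding's inequality show that windows are independently bad with probability at most

$$
p_{\rm bad}=(1+8/\eta)^{r+|\Theta|s^d}e^{-\eta^2K/8}.
$$

Lemma A.1, applied with side $k$, bounds the entries of unit vectors in $\mathbb V_s$ by $CK^{-1/2}$. Thus $\|\mathbf P_sh_B\|_2\le CK^{-1/2}\|h_B\|_1$. On a good window, comparison with the projection of $h_B$ onto $\mathbb S$ gives

$$
\sum_{n\in B}\xi_n|\mathcal H_n|\le C\eta\|h_B\|_1+\eta\sqrt K\|\mathbf P_s^\perp h_B\|_2+2\sqrt K\operatorname{dist}(h_B,\mathbb S).
$$

By Cauchy–Schwarz and (B.2), the good windows contribute at most $C\eta\Xi$.

*Step 3: the distribution of bad windows.* Call an entry bad if it belongs to a bad window. Call an interval on a line in mode 1 *dense* if more than a fraction $\eta$ of its entries are bad.

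A dense interval of length $\ell$ meets at least $j=\lceil\eta\ell/k\rceil$ bad windows, among at most $\ell/k+2\le3j/\eta$ windows. The probability of this event is at most $(3ep_{\rm bad}/\eta)^j$. Therefore the sum $\Sigma=\sum_{J\text{ dense}}|J|^{2s+1}$ satisfies

$$
\mathbb E\Sigma\le N\sum_{j\ge1}(jk/\eta)^{2s+2}(3ep_{\rm bad}/\eta)^j\le\frac N{2K}
$$

for large $k$, since $p_{\rm bad}$ is exponentially small in $K$.

With $k$ fixed, the same tail bound shows that, with probability tending to one, no dense interval is longer than $\log^2m$. Changing the status of one window changes the sum over shorter intervals by at most a power of $\log m$. By the Efron–Stein inequality, that truncated sum has variance at most $N(\log m)^{O(1)}$. Chebyshev's inequality now gives $\Sigma\le N/K$ with probability tending to one.

*Step 4: bad entries.* Bisect every line in mode 1 repeatedly, as evenly as possible, and stop whenever an interval is dense. Whole lines are not dense, and bad singletons are. The stopping intervals are thus disjoint and cover all bad entries. Each has at least a third of the length of its parent, so its bad fraction is at most $3\eta$.

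By (A.1) with $j=0$, a stopping interval $J$ satisfies

$$
\sum_{n\in J\text{ bad}}|\mathcal H_n|\le C\eta\big(\|\mathcal H|_J\|_1+|J|^{s+1/2}\|\nabla_1^s(\mathcal H|_J)\|_2\big).
$$

Summing and using (A.2) gives

$$
\sum_{n\text{ bad}}|\mathcal H_n|\le C\eta\big(\|\mathcal H\|_1+\sqrt\Sigma\,R_s(\mathcal H)\big)\le C\eta\Xi.
$$

The entries not covered by the class lie in $\mathbb B_k$. By (A.3), their mass is at most $\eta\Xi$ for large $m$. ∎

### B.2. Proof of Theorem 4.1

Take $\tau\ge(4C_0+4)/\mu$, and apply Lemma B.1 with $\delta=\min\{\mu/2,1/(2\tau)\}$. For every $\mathcal H$,

$$
\|\mathscr P_\Lambda\mathcal H\|_1-\|\mathscr P_\Gamma\mathcal H\|_1\le\|\mathscr P_\Omega(\mathcal S_0-\mathcal H)\|_1-\|\mathcal S_0\|_1\le\|\mathcal H\|_1. \tag{B.3}
$$

For part (a), compare $\widehat{\mathcal L}$ with the tensor in (A.10). By (A.6), (B.1) and (B.3),

$$
R_s(\mathscr E\widehat{\mathcal L})-\tfrac12R_s(\widehat{\mathcal H})
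+\sqrt{K/N}\Big((2C_0+2)\|\widehat{\mathcal H}\|_1-2C_0\|\mathscr E\widehat{\mathcal H}\|_1\Big)\le C\sqrt N\varepsilon.
$$

The padded entries depend only on $\mathbb B_{b_0}$, so (A.3) gives

$$
\|\mathscr E\widehat{\mathcal H}\|_1\le\|\widehat{\mathcal H}\|_1+Cw^{-1}\big(\|\widehat{\mathcal H}\|_1+\sqrt N\,R_s(\widehat{\mathcal H})\big).
$$

Since $w\to\infty$, these inequalities and (A.7) imply

$$
\|\widehat{\mathcal H}\|_1\le CN\varepsilon,\qquad
R_s(\mathscr E\widehat{\mathcal L})+R_s(\widehat{\mathcal H})\le C\sqrt N\varepsilon. \tag{B.4}
$$

Then (A.3) gives $\mathrm{MAE}_b\le Cm\varepsilon/w=C\beta^q$.

For part (b), compare with $\mathcal L_0$ itself. By (A.4), the same argument gives (B.4) with $m^{-s}$ in place of $\varepsilon$. Every error term now comes from the Taylor remainder. This remainder vanishes for polynomial amplitudes of degree less than $s$, and then $\widehat{\mathcal H}=0$. ∎

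## Appendix C. Proof of the Lower Bounds

### C.1. Boundary Defect Functionals

For $v\in\mathbb R^m$, let $\mathscr E_*v$ be the extension that continues the last $s\nu$ entries as an element of $\ker\nabla^s$. Define

$$
B_t(v)=(\mathscr Ev-\mathscr E_*v)_{m+t},\qquad 1\le t<k.
$$

The sequence $\mathscr Ev-\mathscr E_*v$ vanishes up to index $m$. Solving its recurrence forward gives

$$
|B_t(v)|\le C\sum|\nabla^s\mathscr Ev|, \tag{C.1}
$$

where the sum runs over the $k-1$ stencils that end beyond $m$.

Fix $\ell_0=b_0+k$. We also have

$$
|B_t(v)|\le C\max|\nabla^qv|, \tag{C.2}
$$

with the maximum over stencils in the first or last $\ell_0$ entries. This is immediate for $q=0$. For $q\ge1$, the functional $B_t$ depends only on the last $\ell_0$ entries and vanishes on $\ker\nabla^q$, so it factors through $\nabla^q$.

### C.2. Proof of Theorem 4.2

*Large $\lambda$.* By first-order optimality there is a matrix $\mathbf Y$ of spectral norm at most one such that $|(\mathscr A^*\mathbf Y)_n|=\lambda$ at every observed entry with $\widehat{\mathcal L}_n\neq\mathcal M_n$. Since $\|\mathbf Y\|_F\le\sqrt K$ and $\mathscr A$ is bounded uniformly in $m$, there are at most $C/\lambda^2$ such entries.

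If $\lambda^2\ge2C/(\sigma N)$, at least $\sigma N/2$ errors of magnitude at least $\sigma$ are fitted exactly. Then $\mathrm{RMSE}\ge\mathrm{MAE}\ge\sigma^2/2$, and all the assertions hold.

*Small $\lambda$.* We may now assume $\lambda\le CN^{-1/2}$. Comparison with (A.10), using (A.6), (A.7) and (B.3), gives

$$
R_s(\mathscr E\widehat{\mathcal L})+R_s(\widehat{\mathcal H})\le C\sqrt N(\varepsilon+\mathrm{MAE}). \tag{C.3}
$$

Entries padded in two or more modes contribute only $O(Nm^{-s-1})$ to (C2). On each line, $\mathscr E_*\mathcal L_0$ differs from $\mathcal L_0^+$ by $O(m^{-s})$. Hence, for some mode $a$ and some $t$,

$$
\sum_{\text{lines in mode }a}|B_t(\mathcal L_0)|\ge cNm^{-s}.
$$

Write $B_t(\mathcal L_0)=B_t(\widehat{\mathcal L})-B_t(\widehat{\mathcal H})$. Bound the first term by (C.1). Bound the second by (C.2) and then by (A.1) with $j=q$, on the end intervals of length $\ell$. Cauchy–Schwarz, (A.2) and (C.3) give

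$$
c\,m^{-s}\le\sqrt{\ell/m}\,(\varepsilon+\mathrm{MAE})+\frac{\|\mathscr P_{\mathbb B_\ell}\widehat{\mathcal H}\|_1}{\ell^sN},
\qquad \ell_0\le\ell\le m/2. \tag{C.4}
$$

Note that $\sqrt{w/m}\,\varepsilon=m^{-s}$. Suppose $\mathrm{MAE}\le C'\varepsilon$, and take $\ell=\lfloor c'w\rfloor$ with $c'$ small in terms of $C'$. The first term on the right of (C.4) is absorbed, leaving

$$
\|\mathscr P_{\mathbb B_\ell}\widehat{\mathcal H}\|_1\ge cN\varepsilon.
$$

The case $C'=1$ shows that $\mathrm{MAE}\ge c\varepsilon$ always. Since $|\mathbb B_\ell|=O(N\beta)$, Cauchy–Schwarz gives $\mathrm{RMSE}\ge c\beta^{q+1/2}$ whenever $\mathrm{MAE}=O(\varepsilon)$.

Finally take $\ell=\ell_0$, and use $m^{-1/2}\varepsilon=o(m^{-s})$. The remaining terms on the right of (C.4) are at most $Cm^{-1/2}\,\mathrm{RMSE}$, so $\mathrm{RMSE}\ge cm^{-q-1/2}$. If $\mathrm{MAE}=O(\varepsilon)$, the last term alone is at least $cm^{-s}$, so $\mathrm{MAE}_{\ell_0}\ge cm^{-q}$. ∎

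### C.3. Proof of Corollary 4.3

The corruption hypothesis of Theorem 4.2 holds with probability tending to one. Everything except the upper bound in (b) therefore follows from Theorems 4.1 and 4.2 and Section 4.1.

For that bound, $s=d=2$. The proof of (A.2) also applies to mixed second differences. By (B.4), all second differences of $\widehat{\mathcal H}$ thus have Frobenius norm $O(\sqrt N\varepsilon)$.

Partition $\mathbb I$ into rectangles with sides between $\ell$ and $2\ell$. On each rectangle, two applications of the discrete Poincaré inequality approximate $\widehat{\mathcal H}$ by an affine function, with Frobenius error at most $C\ell^2$ times the norm of its second differences there. Lemma A.1 bounds the Frobenius norm of an affine function by $C\ell^{-1}$ times its $\ell_1$ norm. Summing gives

$$
\|\widehat{\mathcal H}\|_F\le C\big(\ell^{-1}N\varepsilon+\ell^2\sqrt N\varepsilon\big).
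$$

With $\ell=\lfloor m^{1/3}\rfloor$, this yields $\mathrm{RMSE}\le Cm^{2/3-8/5}=Cm^{-14/15}$. ∎

## Appendix D. Proof of the Profile Theorem

Put $\tilde f=f/\|f\|_{L^2}$. Take $\tau$ as in Appendix B.2, and so large that $\tau\mu/2\ge1+\max_{[0,1]^d}|\tilde f|$. In particular, $\rho(y,u)\ge|u|$. Choose $k$ so that Lemma B.1 holds for both $s$ and $s+1$, with $\delta$ as in Appendix B.2.

### D.1. The Limit Problem

In this subsection we drop the index $a$. Write $J(u;D_m)$ for the functional (7) restricted to $D_m$.

**Lemma D.1.** *Problem (7) has a unique minimizer $u_*$. Its minimum $J_*$ is approached by smooth admissible functions of bounded support.*

*Let $D_m=[0,b_m]^{d-1}\times[0,T_m]\subset D$ with $b_m\to1$ and $T_m\to\infty$. If functions $u_m$ on $D_m$ satisfy $\partial_z^qu_m(\cdot,0)\to g$ in measure, then*

$$
\liminf J(u_m;D_m)\ge J_*.
$$

*If also $J(u_m;D_m)\to J_*$, then the extensions of $u_m$ by zero converge to $u_*$ in $L^1(D)$.*

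*Proof.* If $g\equiv0$, everything follows from $J(u)\ge\|u\|_{L^1}$. Assume $g\not\equiv0$.

*One line.* For $\zeta>0$, let $E(\zeta,y)$ be the infimum of

$$
I_{\zeta,y}(v)=\int_0^\infty\Big(\frac\kappa{2\zeta}|v^{(s)}|^2+\rho(y,v)\Big)dz
\qquad\text{subject to }v^{(q)}(0)=g(y).
$$

Consider functions $v_j$ on intervals exhausting $[0,\infty)$, with $v_j^{(q)}(0)\to g(y)$ and bounded energy. They are bounded in $H^s$ on each bounded interval. A subsequence therefore converges locally, weakly in $H^s$ and strongly in $C^q$. Both terms of the energy are lower semicontinuous, so the lower limit of the energies is at least $E(\zeta,y)$.

This argument shows that the infimum is attained. Allowing $y_j\to y$ shows that $E(\zeta,\cdot)$ is lower semicontinuous. It is also bounded, and it is positive where $g\ne0$.

By strict convexity, two minimizers have the same $s$th derivative. They differ by an integrable polynomial and hence coincide. Call the minimizer $v_{\zeta,y}$.

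If the energies of $v_j$ tend to $E(\zeta,y)$, then $v_j\to v_{\zeta,y}$ pointwise, and each of the two terms converges. Generalized dominated convergence, with $|v_j|\le\rho(y,v_j)$, gives convergence in $L^1$.

*Scaling.* Replacing $v$ by $x^qv(\cdot/x)$ preserves the constraint and multiplies the two terms by $x^{-1}$ and $x^s$. Hence $E(\zeta,y)=\zeta^{-s/(s+1)}E(1,y)$, and

$$
\Phi(\zeta)=\frac{\kappa\zeta}2+\zeta^{-s/(s+1)}\int E(1,y)\,dy
$$

has a unique minimizer $\zeta_*\in(0,\infty)$. The arithmetic–geometric mean inequality gives

$$
J(u)\le\frac{\kappa\zeta}2+\int I_{\zeta,y}(u(y,\cdot))\,dy, \tag{D.1}
$$

with equality when $\zeta=\|\partial_z^su\|_{L^2}$.

*Smooth approximation.* Each $v_{\zeta_*,y_0}$ lies in $H^s\cap L^1$, so it can be approximated in that space by a smooth $\varphi$ of bounded support. By lower semicontinuity of $E$, the admissible function

$$
\varphi+\big(g(y)-\varphi^{(q)}(0)\big)\chi
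$$

is nearly optimal for all $y$ near $y_0$. Combine these functions by a smooth partition of unity in $y$. Convexity and (D.1) give smooth admissible functions with $J\le\Phi(\zeta_*)+\eta$, for any $\eta>0$.

*Lower limit.* Pass to a subsequence on which $J(u_m;D_m)$ converges to a finite value, the boundary data converge almost everywhere, and $\|\partial_z^su_m\|_{L^2}\to\zeta$.

If $\zeta=0$, Fatou's lemma bounds the limit below by $\int E(\zeta',y)\,dy$ for every $\zeta'>0$. This is impossible as $\zeta'\to0$. Thus $\zeta>0$, and

$$
J(u_m;D_m)=\frac{\kappa\zeta}2+\int I_m(y)\,dy+o(1),
$$

where $I_m(y)$ is the energy $I_{\zeta,y}$ of the line $u_m(y,\cdot)$ in $D_m$. Fatou's lemma bounds the limit below by $\Phi(\zeta)$. Consequently $J_*=\Phi(\zeta_*)$.

*Convergence.* If the limit equals $J_*$, then $\zeta=\zeta_*$. We have $\liminf I_m\ge E(\zeta_*,\cdot)$ almost everywhere, and the integrals converge. Hence $I_m\to E(\zeta_*,\cdot)$ in $L^1$, and almost everywhere along a further subsequence.

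On almost every line, $u_m(y,\cdot)$ then converges in $L^1$ to $u_*(y,\cdot):=v_{\zeta_*,y}$. Generalized dominated convergence, with $\|u_m(y,\cdot)\|_{L^1}\le I_m(y)$, gives convergence in $L^1(D)$. The limit does not depend on the subsequence.

Applied to the smooth minimizing sequence, this shows that $u_*$ is measurable. By (D.1) it is a minimizer. Applied to a constant sequence, it proves uniqueness. ∎

### D.2. Averaging near the Boundary

Let $m'=m-\lceil\sqrt m\rceil$, $\mathbb I'=\{1,\dots,m'\}^d$ and $\mathbb L=\mathbb I\setminus\mathbb I'$. Divide $\mathbb L$ into boxes according to which coordinates exceed $m'$. Let $\mathbb L_a$ be the box in which only coordinate $a$ does.

**Lemma D.2 (Data term).** *On events of probability tending to one, the following hold uniformly for tensors with $\|\mathcal H\|_1=O(N\varepsilon)$ and $R_s(\mathcal H)=O(\sqrt N\varepsilon)$. The first differences of $\mathcal H$ within the boxes of $\mathbb L$ have total $\ell_1$ norm $O(N\varepsilon m^{-1/(4s)})$, and*

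$$
\sum_{n\in\mathbb L}\big(\mathbf 1_{\{n\in\Lambda\}}|\mathcal H_n|-\operatorname{sgn}(\mathcal S_0)_n\mathcal H_n\big)=p(1-\gamma)\sum_{n\in\mathbb L}|\mathcal H_n|+o(N\varepsilon). \tag{D.2}
$$

*Proof.* Cover the adjacent pairs on the lines of each box by intervals of length $\ell=\lceil m^{1/(4s)}\rceil$, with bounded overlap. Apply (A.1) with $j=1$, which is allowed because $s\ge2$. Since $|\mathbb L|=O(Nm^{-1/2})$, the first differences have total norm at most

$$
C\big(\ell^{-1}\|\mathcal H\|_1+\ell^{s-1}|\mathbb L|^{1/2}R_s(\mathcal H)\big)\le CN\varepsilon m^{-1/(4s)}.
$$

Next partition the lines in mode 1 of each box into segments of length comparable to $\log^2m$. By Hoeffding's inequality, with probability tending to one, the averages of $\mathbf 1_\Lambda-p(1-\gamma)$ and of $\operatorname{sgn}\mathcal S_0$ are at most $(\log m)^{-1/4}$ in absolute value on every segment.

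Replace $\mathcal H$ by its mean on each segment. By the first assertion, this changes it by $o(N\varepsilon)$ in $\ell_1$ norm. For the resulting tensor, (D.2) follows from the bound on the averages. ∎

**Lemma D.3 (Linear term).** *Let $\mathcal G$ be a tensor on $\mathbb I^+$ with $\|\mathcal G\|_1=O(N\varepsilon)$, whose $\ell_1$ mass outside $\mathbb I\setminus\mathbb B_k$ is $o(N\varepsilon)$. Then $\|\mathbf P_U\mathscr W(\mathcal G)\mathbf P_s^\perp\|_*=o(\sqrt N\varepsilon)$, and*

$$
\langle\mathbf Y_0,\mathscr W(\mathcal G)\rangle=\sqrt{K/N}\sum_{n\in\mathbb I}\tilde f(n/m)\,\mathcal G_n+o(\sqrt N\varepsilon).
$$

*Proof.* By Lemma A.1, a unit vector $u\in\mathbb U$ has entries $O(N^{-1/2})$ and first differences $O(N^{-1/2}/m)$. Shifting the summation index gives

$$
\sum_nu_n\mathcal G_{n+t}=\sum_nu_n\mathcal G_n+o(\sqrt N\varepsilon),\qquad t\in\mathbb K.
$$

With $\mathbf 1\in\mathbb R^K$ the vector of ones, it follows that

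$$
\mathbf P_U\mathscr W(\mathcal G)=\mathbf P_U\operatorname{vec}(\mathcal G|_{\mathbb I})\,\mathbf 1^{\mathsf T}+o(\sqrt N\varepsilon)
$$

in nuclear norm. Since $\mathbf 1\in\mathbb V_s$, this proves the first claim.

Let $\mathbf f=(f(n/m))_{n\in\mathbb I}$. Then $\mathbf X_0=\mathbf f\mathbf 1^{\mathsf T}+O(\sqrt N/m)$ in nuclear norm. The identity $\langle\mathbf Y_0,\mathbf X_0\rangle=\|\mathbf X_0\|_*$ gives

$$
\mathbf f^{\mathsf T}\mathbf Y_0\mathbf 1=(1+o(1))\sqrt K\,\|\mathbf f\|_2.
$$

Since $\|\mathbf Y_0\mathbf 1\|_2\le\sqrt K$, the vector $\mathbf Y_0\mathbf 1-\sqrt K\,\mathbf f/\|\mathbf f\|_2$ has Euclidean norm $o(1)$. It lies in $\mathbb U$, so its entries are $o(N^{-1/2})$. The second claim follows. ∎

### D.3. Proof of Theorem 4.4

We work on the events of Theorem 4.1, of Lemma D.2, and of Lemma B.1 for $s+1$ on the cube $\mathbb I'$. It suffices to prove convergence along any sequence of outcomes in these events and any choice of minimizers. Normalize the objective as

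$$
\mathfrak J(\mathcal L)=\frac{\|\mathscr A(\mathcal L)\|_*-\|\mathbf X_0\|_*+\lambda\big(\|\mathscr P_\Omega(\mathcal M-\mathcal L)\|_1-\|\mathcal S_0\|_1\big)}{\sqrt{NK}\,\varepsilon}.
$$

For $\mathcal L=\mathcal L_0+\mathcal H$, entry $n$ contributes at least

$$
\mathbf 1_{\{n\in\Lambda\}}|\mathcal H_n|-\operatorname{sgn}(\mathcal S_0)_n\mathcal H_n
$$

to the expression in parentheses. Equality holds when $|\mathcal H_n|$ is below the smallest corruption magnitude.

Define

$$
\pi_a=(\sqrt K\kappa)^{-1}\mathbf P_s^\perp(t_a^s/s!).
$$

This is the normalized discrete orthogonal polynomial of degree $s$ in $t_a$. The vectors $\pi_a$ are orthonormal and lie in $\mathbb V_{s+1}\cap\mathbb V_s^\perp$.

*Step 1: upper limit.* Take smooth admissible functions $\varphi_a$ of bounded support, extend them smoothly to $\mathbb R^d$, and put

$$
G(y)=\beta^q\sum_a\varphi_a\big(y^{(a)},(1-y_a)/\beta\big).
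$$

On the face $y_a=1$, the constraint in (7) gives $\partial_a^q(f+G)=O(\beta^q)=O(1/w)$. Thus Lemma A.5 applies, and its error term is $o(\sqrt N\varepsilon)$ because $q\ge1$.

The $a$th summand affects $O(N\beta)$ windows. By Taylor's theorem, each of their projections by $\mathbf P_s^\perp$ equals

$$
\sqrt K\kappa\,\beta^q(-w)^{-s}(\partial_z^s\varphi_a)\,\pi_a+O(\beta^qw^{-s-1}).
$$

Riemann sums therefore give

$$
R_s(\mathcal G)\le\sqrt{NK}\,\varepsilon\Big(\kappa\sum_a\|\partial_z^s\varphi_a\|_{L^2(D)}+o(1)\Big).
$$

Also $\|\mathcal G\|_\infty\to0$, and the mass of $\mathcal G$ outside $\mathbb I\setminus\mathbb B_k$ is $O(N\varepsilon/w)$. Lemmas D.2 and D.3, with the subadditivity of $\rho(y,\cdot)$, yield $\mathfrak J(\mathcal L^\sharp)\le\sum_aJ_a(\varphi_a)+o(1)$. By Lemma D.1,

$$
\limsup\mathfrak J(\widehat{\mathcal L})\le\sum_a\min J_a. \tag{D.3}
$$

*Step 2: separating the faces.* By (A.3), (A.4) and (B.4), the tensor $\mathscr E\widehat{\mathcal L}-\mathcal L_0^+$ satisfies the hypotheses of Lemma D.3. Using (2) and (A.7),

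$$
\begin{aligned}
\|\mathscr A(\widehat{\mathcal L})\|_*
&\ge\langle\mathbf Y_0,\mathscr A(\widehat{\mathcal L})\rangle+\|\mathbf P_U^\perp\mathscr A(\widehat{\mathcal L})\mathbf P_s^\perp\|_*\\
&\ge\|\mathbf X_0\|_*+\sqrt{K/N}\sum_n\tilde f(n/m)\widehat{\mathcal H}_n+R_s(\widehat{\mathcal H})-o(\sqrt N\varepsilon).
\end{aligned}
$$

A second application of (2) gives

$$
R_s(\widehat{\mathcal H})\ge\sum_a\|\mathscr W(\widehat{\mathcal H}|_{\mathbb L_a})\pi_a\|_2+R_{s+1}(\widehat{\mathcal H}|_{\mathbb I'}).
$$

On $\mathbb I'$, apply Lemma B.1 with $s+1$ to the data term. Its residual loss is absorbed by the last term above, since $\tau\delta\le1/2$. Its $\ell_1$ gain dominates the linear term, by the choice of $\tau$. On $\mathbb L$, apply (D.2). We obtain

$$
\mathfrak J(\widehat{\mathcal L})\ge\sum_a\frac{\|\mathscr W(\widehat{\mathcal H}|_{\mathbb L_a})\pi_a\|_2}{\sqrt{NK}\,\varepsilon}
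+\frac1{N\varepsilon}\Big(\sum_{n\in\mathbb L}\rho(n/m,\widehat{\mathcal H}_n)+\sum_{n\in\mathbb I'}|\widehat{\mathcal H}_n|\Big)-o(1). \tag{D.4}
$$

*Step 3: rescaling.* The filter $\pi_a$ annihilates polynomials of degree less than $s$ in mode $a$. Hence

$$
\mathscr W(\mathcal H)\pi_a=\sqrt K\kappa\operatorname{vec}(\nabla_a^s\mathscr M_a\mathcal H)
$$

for a fixed finite filter $\mathscr M_a$. Testing on $t_a^s/s!$ shows that its coefficients sum to one.

On each line in mode $a$, list the entries of $\mathscr M_a(\widehat{\mathcal H}|_{\mathbb L_a})$ as $v_0,v_1,\dots$, starting from the face. Let $\psi$ be the cardinal B-spline of degree $s$ supported on $[0,s+1]$, and set

$$
u_{m,a}(y,z)=\beta^{-q}\sum_jv_j\,\psi(wz-j+s),
$$

using the line with tangential index $\lceil my\rceil$. This defines $u_{m,a}$ on $D_m$, with

$$
b_m=(m'-k+1)/m\to1,\qquad T_m=(m-m'-k+1)/w\to\infty.
$$

Each pixel corresponds to a cell of volume $(N\beta)^{-1}$. On that cell, $\partial_z^su_{m,a}$ equals $\beta^{-q}(-w)^s\nabla_a^s\mathscr M_a\widehat{\mathcal H}$. By (5), the $a$th term of the first sum in (D.4) is therefore exactly $\kappa\|\partial_z^su_{m,a}\|_{L^2(D_m)}$.

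The function $u_{m,a}$ is a local combination of the values $\beta^{-q}\widehat{\mathcal H}_n$, with bounded weights that sum to one. By the difference bound in Lemma D.2, it is within $o(1)$ in $L^1(D_m)$ of the rescaled step function with these values. Thus (D.4) becomes

$$
\mathfrak J(\widehat{\mathcal L})\ge\sum_aJ_a(u_{m,a};D_m)+r_m-o(1), \tag{D.5}
$$

where $N\varepsilon r_m$ is the $\ell_1$ mass of $\widehat{\mathcal H}$ outside the $d$ regions represented by $D_m$.

*Step 4: the boundary condition.* The rule has order exactly $q$, so $c_t=B_t(n^q/q!)$ is nonzero for some $t$. For any stencil in the last $\ell_0$ entries, the functional $B_t(v)-c_t\nabla^qv$ vanishes on $\ker\nabla^s$. It is therefore a fixed combination of nearby values of $\nabla^sv$.

Together with (C.1), this bounds $|\nabla_a^q\widehat{\mathcal L}|$ at such a stencil by a constant times a sum of boundedly many values of $|\nabla_a^s\mathscr E\widehat{\mathcal L}|$. By (A.2) and (B.4), the mean square of $m^q\nabla_a^q\widehat{\mathcal L}$ over the lines, at each such stencil, is at most

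$$
Cm^{2q+1}\varepsilon^2=C/w\to0.
$$

The trace $\partial_z^qu_{m,a}(y,0)$ equals $(-m)^q\mathscr M_a\nabla_a^q(\widehat{\mathcal L}-\mathcal L_0)$ at the last stencil. It therefore converges in measure to $(-1)^s\partial_a^qf=g_a$.

*Step 5: conclusion.* Lemma D.1 gives $\liminf J_a(u_{m,a};D_m)\ge\min J_a$ for each $a$. Comparing (D.3) with (D.5) forces $r_m\to0$ and $J_a(u_{m,a};D_m)\to\min J_a$. Hence $u_{m,a}\to u_a$ in $L^1(D)$. Undoing the rescaling gives both limits in Theorem 4.4. ∎
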